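# Learning Bid Distributions from Winners and Prices in Multi-Unit Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many datasets record a group of independent, non-identical random variables only through one order statistic and the set of variables that exceed it. The standard example is a uniform-price auction of $r$ units among $k$ bidders, where only the winners and the price are published. We study how many such auctions are needed to learn every bid distribution to uniform accuracy $\varepsilon$, with confidence $1-\delta$, on the $\gamma$-effective support. The earlier guarantee for passively observed second-price auctions ($r=1$) needs density bounds and exponentially many samples in $k$. We treat every $r$ and assume only continuity. Let $m=\min\{r,k-r\}$. Once $m$ exceeds a fixed polynomial in $1/(\gamma\varepsilon)$, the minimax sample complexity is

$$\Theta\!\left(\frac{\sqrt m\,\log(m/\delta)}{\varepsilon^2\,\gamma\sqrt{\log(1/\gamma)}}\right).$$

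For all smaller $m$, $\mathrm{poly}(1/(\gamma\varepsilon))\log(1/\delta)$ auctions suffice, however many bidders there are.

## 1 Introduction

Training data are often produced by a selection rule that hides most of what one wants to learn. A uniform-price auction reveals its winners and its highest losing bid. The autopsy of a redundant machine reveals when it failed and which parts were dead by then [1]. A round of synchronous training with backup workers [2] can be summarized by its duration and the set of workers that were dropped. In each case, one sees a single order statistic of $k$ heterogeneous variables and the set lying above it. One does not see which variable produced the order statistic.

Under regularity conditions, infinitely many such observations determine the underlying distributions [1, 3, 4]. Cherapanamjeri, Daskalakis, Ilyas and Zampetakis [5] gave the first finite-sample theory for asymmetric bidders. For first-price auctions, where the owner of the observed bid is known, they learn all distributions on the effective support from $\tilde O(\log(k/\delta)/(\gamma^4\varepsilon^2))$ samples. For second-price auctions, they use $(1/\varepsilon)^{O(k)}$ samples under two-sided density bounds, and recover the full support. Their polynomial guarantee on the effective support requires the learner to set reserve prices, as in [6].

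**Passive Learning with Many Winners.** These results leave two questions open. Can the exponential dependence on $k$ be avoided without intervening in the auction? And what is the sample complexity when many units are sold? With many units, each observation says something about every bidder, but each bidder has little influence on the price. It is not obvious how these two effects balance.

**Main Contribution.** We answer the first question for every $r$, and the second up to constant factors in large markets.

First, we show that the relevant measure of market size is the *turnover* $v\le m$, the expected number of winners of one auction who lose the next. When $v$ is large, a scalar recursion for each bidder learns the distributions from about $\sqrt v/(\gamma\varepsilon^2)$ auctions.

Second, we prove a stability inequality for recovering the bid distributions from the law of the observations. Its constants do not depend on $k$ or $r$. Combined with random grouping of bidders, it handles every market with small turnover, including all second-price auctions.

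Third, we prove a matching lower bound for large $m$. It holds even if the identity of the price setter is revealed.

**Related Work.** The case $r=k-1$ is the classical competing risks model [7]. For other $r$, identification is studied in [1, 3, 4], and Komarova [8] proves that a sieve estimator is consistent. Menzel and Morganti [9] obtain rates for symmetric bidders. Marla, Xu and Zhou [10] study the different task of learning a reserve price from censored bids. We know of no earlier finite-sample bound for asymmetric bidders with $1<r<k-1$.

Several of our tools are standard. The integral equations in Section 2 are those behind [1, 4, 5], and the effective support is adapted from [5, 6]. Algorithm 1 is a Robbins–Monro recursion [11] with inverse probability weights. Testing a difference of solutions against a smoothed sign comes from $L^1$ contraction arguments for conservation laws [12]. Algorithm 2 uses minimum distance estimation [13, 14], and hashing followed by a median as in [15].

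**Notation.** We write $[k]=\{1,\dots,k\}$ and $\triangle$ for symmetric difference. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences. For a function $F$ and an interval $I=(a,b]$, we put $F(I)=F(b)-F(a)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\iota(p)=\varphi(\Phi^{-1}(p))$. The function $\iota$ is concave and symmetric about $1/2$. It is $(C/\sqrt g)$-Lipschitz on $[g,1-g]$. For $p\le1/2$, it satisfies $\iota(p)\ge p/2$ and $\iota(p)\asymp p\sqrt{\log(1/p)}$.

## 2 Background and Problem Formulation

### 2.1 Uniform-Price Observations

Fix $1\le r\le k-1$. A *market* is a tuple $F=(F_1,\dots,F_k)$ of continuous distribution functions. In each auction, the bids $X_j\sim F_j$ are drawn independently. We observe the set $S$ of the $r$ highest bidders and the price $Y$, which is the $(r+1)$-th highest bid. Let $P_F$ be the law of $(Y,S)$.

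Put $s_j=1-F_j$, $A(x)=\{j:X_j>x\}$ and $N(x)=|A(x)|$. The counts $N_{-j}$ and $N_{-ij}$ omit the indicated bidders. Define

$$H(x)=\mathbb P(N(x)\le r),\quad U_j(x)=\mathbb P(N_{-j}(x)\le r-1),\quad c_j(x)=\mathbb P(N_{-j}(x)=r),$$

and $\sigma^2(x)=\operatorname{Var}N(x)=\sum_j s_j(x)F_j(x)$. Thus $H$ is the distribution function of the price. For $|A|=r$ and $l\notin A$, independence gives

$$\mathbb P(Y\in dy,\ S=A,\ X_l=Y)=dF_l(y)\prod_{i\in A}s_i(y)\prod_{i\notin A\cup\{l\}}F_i(y).\tag{1}$$

Bidder $j$ wins exactly when $X_j$ exceeds the $r$-th highest competing bid. That bid has distribution function $U_j$, and it is then the price. Together with conditioning on $X_j$ and summing (1), this gives

$$\mathbb P(Y\in dy,\ j\in S)=s_j\,dU_j,\qquad H=U_j+F_jc_j,\qquad dH=\sum_l c_l\,dF_l.\tag{2}$$

### 2.2 Effective Support and Turnover

The *$\gamma$-effective support* is the compact, possibly empty, interval

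$$E_\gamma=\{x:\ \mathbb P(N(x)\le r-1)\ge\gamma,\ \ \mathbb P(N(x)\ge r+1)\ge\gamma\}.$$

At these prices, excess supply and excess demand each have probability at least $\gamma$. We call $\hat F_j$ *accurate* if $|\hat F_j(x)-F_j(x)|\le\varepsilon$ for all $x\in E_\gamma$. Let $n^*(k,r,\gamma,\varepsilon,\delta)$ be the least sample size at which some estimator is accurate for all bidders simultaneously, with probability at least $1-\delta$, in every market.

Let $q_j=\mathbb P(j\in S)$, and let $S'$ be an independent copy of $S$. The *turnover* is

$$v=\mathbb E|S\setminus S'|=\sum_j q_j(1-q_j)\le m=\min\{r,k-r\}.$$

When $v$ is large, all the functions $c_j$ are close to $\iota(H)/\sqrt v$ (Lemma 3), which is easy to estimate. If we treat $c_j$ as locally constant, (2) becomes

$$c_j\,dF_j\approx dH-\frac{\mathbb P(Y\in dy,\ j\in S)}{1-F_j}.$$

Algorithm 1 runs this equation on the data. It takes $O(nk+n\log n)$ operations.

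> **Algorithm 1: Recursive Estimator**
>
> **Input:** auctions $(Y_i,S_i)$, $i\in[n]$, and accuracy $\varepsilon$.
>
> 1. Let $\hat v$ be a median of $|S_{2i-1}\setminus S_{2i}|$, $i\le n/2$.
> 2. Sort the auctions so that $Y_{(1)}<\dots<Y_{(n)}$. Set $\alpha_i=\sqrt{\hat v}\big/\big(n\,\iota(\tfrac{i}{n+1})\big)$.
> 3. For each bidder $j$, start from $a=1$. For $i=1,\dots,n$, update
> $$a\leftarrow\operatorname{clip}_{[0,1]}\left(a+\alpha_i\Big(1-\frac{\mathbf 1\{j\in S_{(i)}\}}{\max\{1-a,\ \varepsilon/8\}}\Big)\right).$$
>
> **Output:** $\hat F_j(x)$, the value of $a$ after all prices at most $x$ have been processed.

## 3 Sample Complexity Analysis

This section states the upper and lower bounds. Complete proofs are in Appendix A.

### 3.1 Assumptions

**Assumption 1 (Independent Continuous Bids).** Bids are independent across bidders and auctions. Each $F_j$ is continuous and is the same in every auction.

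**Assumption 2 (Parameter Range).** $\gamma,\varepsilon,\delta\in(0,1/16]$.

We do not assume densities, common supports or any similarity among bidders. Neither condition defining $E_\gamma$ can be dropped. To see this, take $r=1$ and $k=3$, with bidder 1 supported on $[1,2]$ and the others on $[0,1]$. The law of the data then depends only on the product $F_2F_3$.

### 3.2 Main Results

#### 3.2.1 Upper Bounds

**Theorem 1.** *Let $v_0=C(\gamma\varepsilon)^{-6}$. Suppose that $v\ge v_0$ and*

$$n\ge \frac{C\sqrt v\,\log(v/\delta)}{\iota(\gamma)\,\varepsilon^2}.$$

*Then, for each $j$, the output $\hat F_j$ of Algorithm 1 is accurate with probability at least $1-\delta$.*

*Proof Sketch.* On a price interval of probability about $\iota(H)/\sqrt v$, the step sizes and $c_j$ are nearly constant. While the error exceeds a level $z$, the random weight in the update is bounded by a deterministic one, and the resulting drift points toward $F_j$. This drift dominates the noise even when $s_j$ is tiny. Each such interval therefore halves the error bound until it reaches $\varepsilon$. See Appendix A.1. $\square$

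Section 4 gives a second estimator for small $v$. Together they cover every market.

**Theorem 2.** *There is an estimator, which does not need to know $v$, that is accurate for all bidders simultaneously with probability at least $1-\delta$ whenever*

$$n\ge C\left(\frac{\sqrt v}{\iota(\gamma)\,\varepsilon^2}+(\gamma\varepsilon)^{-C}\right)\log\frac{v+2}{\delta}.\tag{3}$$

**Remark 1.** The bound (3) depends on the market only through $v$. In particular, it has no factor $\log k$. Only $O(v/(\gamma\varepsilon))$ bidders need a nontrivial estimate.

#### 3.2.2 Lower Bound and Minimax Rate

**Theorem 3.** *If $m\ge C\gamma^{-4}$, then*

$$n^*\ge\frac{\sqrt m\,\log(m/\delta)}{C\,\iota(\gamma)\,\varepsilon^2}.$$

*This remains true if each observation also identifies the price setter.*

*Proof Sketch.* Among $2m$ competitive bidders, move mass $3\varepsilon$ of one bidder across a window of width $2/m$. Near the end of $E_\gamma$, the price falls in this window with probability $O(\iota(\gamma)/\sqrt m)$. The likelihood changes only there, and only by a factor $1+O(\varepsilon)$. See Appendix A.3. $\square$

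**Corollary 1.** *There is an absolute constant $C_0$ such that, whenever $m\ge(\gamma\varepsilon)^{-C_0}$,*

$$n^*\asymp\frac{\sqrt m\,\log(m/\delta)}{\varepsilon^2\,\gamma\sqrt{\log(1/\gamma)}}.$$

**Corollary 2.** *If $m<(\gamma\varepsilon)^{-C_0}$, then $n^*\le(\gamma\varepsilon)^{-C}\log(1/\delta)$. This includes second-price auctions with any number of bidders.*

**Remark 2.** In the range of Corollary 1, learning who set the price saves at most a constant factor in the worst case. The exponents $C_0$ and $C$ are large, and we have not optimized them. Corollary 2 is a polynomial bound, and we do not claim that it is sharp.

## 4 Estimation with Small Turnover

When $v$ is small, the normal approximation behind Algorithm 1 is too coarse. We replace it by a stability theorem for the exact model.

### 4.1 Dimension-Free Stability

Consider sets of the form $\bigcup_{b\le B}I_b\times\mathcal A_b$. Here the $I_b$ are intervals partitioning $\mathbb R$, and each $\mathcal A_b$ is a halfspace $\{A:\sum_{j\notin A}a_{bj}>a_{b0}\}$. Let $d_B(P,Q)$ be the supremum of $|P-Q|$ over these sets. This distance is at most the total variation distance, and it can be estimated from samples.

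**Theorem 4.** *Let $F$ and $\hat F$ be markets with the same $k$ and $r$. Let $\beta\in(0,1)$ and $B\ge 2k\beta^{-2}\log(k/\beta)+2$, and suppose that $d_B(P_F,P_{\hat F})\le\beta$. Let $V\ge1$. If, under $F$, we have $x\in E_\gamma$ and $\sigma^2(x)\le V$, then*

$$\max_j|\hat F_j(x)-F_j(x)|\le C(V/\gamma)^C\beta^{1/4}.$$

*Proof Sketch.* Join the two markets by the path $F_j^{1-t}\hat F_j^{\,t}$. For each winner set $A$, the logarithmic velocity $e_A=\sum_{j\notin A}\log(\hat F_j/F_j)$ does not depend on $t$. We test the difference of the two laws against a smoothed sign of $e_A$. After grouping by sets of size $r-1$, the interaction terms have a favorable sign, up to the smoothing error. Errors therefore do not amplify as the price increases. See Appendix A.4. $\square$

### 4.2 Grouped Minimum Distance Estimator

In Theorem 4, the number of bidders enters only through $B$. We remove this dependence by grouping bidders at random.

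> **Algorithm 2: Grouped Estimator**
>
> **Input:** auctions, a bound $v_1\ge\max\{v,1\}$, and $\gamma,\varepsilon$. The parameters $\beta,K,B,n_0$ are set in Appendix A.5.
>
> Split the data into batches of $n_0+1$ auctions. For each batch:
>
> 1. Let $S_0$ be the winner set of its first auction. Assign the members of $S_0$ independently and uniformly to $K$ *inside* groups. Assign the other bidders likewise to $K$ *outside* groups. Discard empty groups, and let $r'$ be the number of inside groups that remain.
> 2. In each other auction, keep the price. Declare an inside group a winner if all its members won, and an outside group a winner if some member won. If this does not give $r'$ winners, use an arbitrary fixed set of $r'$ groups.
> 3. Among markets on the groups with $r'$ units, choose one that minimizes, to within $\beta/10$, the distance $d_B$ to the empirical law of these observations.
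> 4. Give each bidder the fitted distribution function of its group.
>
> **Output:** the pointwise median over batches.

**Theorem 5.** *Suppose that $n\ge(v_1/(\gamma\varepsilon))^{C}\log(1/\delta)$. Then, for each $j$, the output $\hat F_j$ of Algorithm 2 is accurate with probability at least $1-\delta$.*

**Remark 3.** Step 3 can be solved on the ranks of the prices and mapped back by an increasing homeomorphism. It then has finitely many possible inputs, whose number is independent of $k$ and $r$. We do not claim that it can be carried out in time polynomial in $1/(\gamma\varepsilon)$.

## 5 Conclusions

We showed that winners and prices suffice to learn asymmetric bid distributions on the effective support, with no density assumptions and no intervention. The sample size is controlled by the turnover of the winner set. In large markets, its worst case grows as $\sqrt m\log m$, and our bounds match in all parameters. For small turnover, the sharp rate and a fully polynomial-time estimator are not obtained here.

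## A Proofs of Main Results

The lemmas used below are collected in Appendix A.7. We assume throughout the upper bounds that $E_\gamma$ is nonempty.

### A.1 Proof of Theorem 1

Fix $j$, and drop this subscript from $F,\hat F,s,U$. Let $L=\log(n/\delta)$. Since $\sqrt v/(\iota(\gamma)\varepsilon^2)\le v$, the hypothesis implies

$$n\ge C_1L\sqrt v/(\iota(\gamma)\varepsilon^2),\tag{4}$$

where the absolute constant $C_1$ can be made as large as needed.

**The good event.** Consider the levels $z=1/4,1/8,\dots$, ending with the one in $(\varepsilon/4,\varepsilon/2]$. There are $\ell\le1/\varepsilon$ of them. For each level, define three functions of an observation, with values in $[0,2/z]$:

$$w_0=1,\qquad w_1=\frac{\mathbf 1\{j\in S\}}{s(Y)+z},\qquad w_2=\frac{\mathbf 1\{j\in S,\ s(Y)\ge z\}}{s(Y)-z/2}.$$

Write $P(w;I)=\mathbb E[w\mathbf 1\{Y\in I\}]$, and let $P_n(w;I)$ be its empirical version. Apply Lemma 5 with a union bound, then the AM–GM inequality and (4). Apply also Lemma 4. With probability at least $1-\delta$, for all levels, all three functions and all intervals $I$,

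$$|P_n(w;I)-P(w;I)|\le\frac{z}{1000}P(w^2;I)+\frac{z\,\iota(\gamma)}{100\sqrt v},\tag{5}$$

and moreover

$$\max_i\Big|\frac{i}{n+1}-H(Y_{(i)})\Big|\le C\sqrt{L/n},\qquad|\sqrt{\hat v}-\sqrt v|\le31.\tag{6}$$

The rest of the proof is deterministic on this event.

**Local constancy.** Fix $x\in E_\gamma$. Put $h=\iota(H(x))/\sqrt v\ge\iota(\gamma)/\sqrt v$ and $\rho=10^{-4}\varepsilon$. Choose $\ell$ consecutive intervals, called blocks, that end at $x$ and have $H$-mass $20h$ each. Their total mass is at most $8\ell/\sqrt v\le\gamma/2$. They therefore exist, and $H\in[\gamma/2,1-\gamma/2]$ on them.

By Lemma 3, (6) and the properties of $\iota$, every point $y$ and every price $Y_{(i)}$ in the closure of the blocks satisfies

$$\max\left\{\Big|\frac{c_j(y)}h-1\Big|,\ |nh\alpha_i-1|\right\}\le\frac{C}{\gamma^{3/2}}\left(\frac{\ell}{\sqrt v}+\sqrt{\frac Ln}\right)\le\rho.\tag{7}$$

The last inequality uses $v\ge v_0$ and (4). Since $H=U+Fc_j$, every subinterval $I$ of a block satisfies

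$$|H(I)-U(I)-hF(I)|\le2\rho h.\tag{8}$$

Hence $U(I)\le21h$, and $U(I)\ge18h$ if $I$ is a whole block. By (5), $|P_n(w_0;I)-H(I)|\le0.03zh$. Also, each jump of $\hat F$ in the blocks has size at most $16/(nh\varepsilon)\le z/10$.

**One block halves the error bound.** Let $(a,b]$ be a block and $z$ a level, and suppose that $|\hat F(a)-F(a)|\le4z$. We claim that $|\hat F(b)-F(b)|\le2z$.

Let $d$ be either $F-\hat F$ or $\hat F-F$. Let $y$ be the supremum of the points of $[a,b]$ where $d\le z$, and put $y=a$ if there is no such point. Then $d>z$ on $I=(y,b]$, and $d\ge z$ just before each update in $I$.

*Case $d=F-\hat F$.* Each denominator used in $I$ is at least $s+z$. Clipping at 1 does not occur in $I$, because it would make $d\le0$. Thus (7) gives

$$h\hat F(I)\ge(1-\rho)P_n(w_0;I)-(1+\rho)P_n(w_1;I).$$

Let $Q_1=\int_I dU/(s+z)\ge\frac45U(I)$. By (2), $P(w_1;I)=U(I)-zQ_1$ and $P(w_1^2;I)\le Q_1$. So (5) yields

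$$P_n(w_1;I)\le(1-z/4)U(I)+0.01zh.$$

*Case $d=\hat F-F$.* Now $s\ge z$ on $I$. Since $\varepsilon/8\le z/2$, each denominator is at most $s-z/2$. Clipping at 0 does not occur in $I$. Thus

$$h\hat F(I)\le(1+\rho)P_n(w_0;I)-(1-\rho)P_n(w_2;I).$$

Let $Q_2=\int_I dU/(s-z/2)\ge U(I)$. By (2), $P(w_2;I)=U(I)+zQ_2/2$ and $P(w_2^2;I)\le2Q_2$. So

$$P_n(w_2;I)\ge(1+z/4)U(I)-0.01zh.$$

In either case, substituting (8) gives

$$d(b)\le d(y)-\frac{zU(I)}{4h}+0.04z+50\rho\le d(y)-\frac{zU(I)}{4h}+\frac z{10}.$$

If $d\le z$ somewhere in $[a,b]$, then the jump bound gives $d(y)\le1.1z$, and hence $d(b)\le2z$. Otherwise $I$ is the whole block, and $d(b)\le4z-4.5z+0.1z<0$, a contradiction. This proves the claim.

The error at the start of the first block is at most 1. Applying the claim to successive blocks, with successive levels, gives $|\hat F(x)-F(x)|\le\varepsilon$. The good event does not depend on $x$, so $\hat F$ is accurate. $\square$

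### A.2 Proof of Theorem 2

Let $a=\gamma\varepsilon/2$, and let $\hat q_j$ be the empirical winning frequency of bidder $j$. Output $\hat F_j\equiv1$ if $\hat q_j\le a$, and $\hat F_j\equiv0$ if $\hat q_j\ge1-a$. For the other bidders, use Algorithm 1 if $\sqrt{\hat v}\ge\sqrt{v_0}+31$. Otherwise use Algorithm 2 with $v_1=(\sqrt{v_0}+62)^2$.

For $x\in E_\gamma$,

$$q_j\ge s_j(x)\,\mathbb P(N_{-j}(x)\le r-1)\ge\gamma s_j(x),\qquad 1-q_j\ge F_j(x)\,\mathbb P(N_{-j}(x)\ge r)\ge\gamma F_j(x).$$

So the constant 1 is accurate when $q_j\le2a$, and the constant 0 is accurate when $q_j\ge1-2a$.

Let $J=\{j:\min(q_j,1-q_j)\ge a/6\}$. Since $\sum_j\min(q_j,1-q_j)\le2v$, we have $|J|\le12v/a$. If $q_j<a/6$, Chernoff's bound gives

$$\mathbb P(\hat q_j>a)\le(eq_j/a)^{na}\le(eq_j/a)\,2^{1-na}.$$

The same holds with $1-q_j$ and $1-\hat q_j$. Summing, every bidder outside $J$ receives an accurate constant, except with probability $(2ev/a)2^{1-na}\le\delta/5$. By Hoeffding's inequality, $|\hat q_j-q_j|\le a$ for all $j\in J$, except with probability $\delta/5$. On these events, every constant output is accurate.

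By Lemma 4, $|\sqrt{\hat v}-\sqrt v|\le31$ except with probability $\delta/5$. On this event, the selected algorithm is one whose hypothesis on $v$ holds. For each algorithm whose hypothesis holds, apply Theorem 1 or Theorem 5 to every $j\in J$, with failure probability $\delta/(5|J|)$. The bound (3) suffices for this. Indeed, the extra factor $\log(1/a)$ is $O(\log v)$ when $v\ge v_0$, and it is absorbed by $(\gamma\varepsilon)^{-C}$ when $v\le v_1$. A union bound finishes the proof. $\square$

### A.3 Proof of Theorem 3

**The markets.** Let $r-m$ bidders be uniform on $[1,2]$, and let $k-r-m$ be uniform on $[-1,0]$. The remaining $2m$ bidders are *active*. They are supported on $[0,1]$, and exactly $m$ of them win.

Let $x_0$ be the point at which $H(x_0)=2\gamma$ when all active bidders are uniform. By Chebyshev's inequality, $|x_0-1/2|\le1/\sqrt{\gamma m}$. Put $M=\lfloor m^{1/4}\rfloor$ and

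$$I_j=\big(x_0+2(j-1)/m,\ x_0+2j/m\big],\qquad j\in[M].$$

These windows lie in $[0.4,0.6]$. Let $x_j$ be the midpoint of $I_j$, and let $I_j^-$ and $I_j^+$ be its left and right halves.

In market 0, active bidder $j\le M$ has the law

$$\tfrac12\mathrm{Unif}[0,1]+\tfrac14\mathrm{Unif}(I_j^-)+\tfrac14\mathrm{Unif}(I_j^+),$$

and the other active bidders are uniform. Market $j\in[M]$ differs only in bidder $j$, whose last two weights become $\frac14+3\varepsilon$ and $\frac14-3\varepsilon$. This changes $F_j(x_j)$ by $3\varepsilon$.

In every market and at every point $y$ of a window, the vector of active values $F_l(y)$ is within $5M$ of $(x_0,\dots,x_0)$ in $\ell_1$ norm. The mean and variance of $N$ therefore differ by at most $5M$ from their values in the uniform market at $x_0$. Also $\sigma^2(y)\asymp m$. By Lemma 1, both $\mathbb P(N(y)\le r-1)$ and $H(y)$ equal $2\gamma+O(m^{-1/4})$, and so lie in $[\gamma,3\gamma]$. Hence all windows lie in $E_\gamma$ in every market.

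**Divergence.** Let $P_j$ be the law of one observation in market $j$, including the identity of the price setter. By Lemma 3, market 0 has $v\asymp m$ and $c_l\le C\iota(\gamma)/\sqrt m$ on the windows. Since $\sum_lF_l(I_j)\le5$, (2) gives

$$P_0(Y\in I_j)\le C\iota(\gamma)/\sqrt m.$$

Exactly one factor in (1) involves bidder $j$. It is $F_j$, $s_j$ or the density of $F_j$, and none of these changes outside $I_j$. On $I_j$, the first two are at least $1/5$ in market 0 and change by at most $3\varepsilon$. The density is at least $m/4$ and changes by $3\varepsilon m$. Thus $|dP_j/dP_0-1|\le15\varepsilon\mathbf 1\{Y\in I_j\}$, and

$$\mathrm{KL}(P_j\|P_0)\le\chi^2(P_j\|P_0)\le C\varepsilon^2\iota(\gamma)/\sqrt m.\tag{9}$$

**Testing.** Let $\mathcal E_j$ be the event that, for all $l\le M$, the estimate of $F_l(x_l)$ is within $\varepsilon$ of its value in market $j$. The events $\mathcal E_0,\dots,\mathcal E_M$ are disjoint. A successful estimator has $P_j^{\otimes n}(\mathcal E_j)\ge1-\delta$ for every $j$. Consequently, some $j\ge1$ has $P_0^{\otimes n}(\mathcal E_j)\le\delta/M$. By data processing,

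$$n\,\mathrm{KL}(P_j\|P_0)\ge(1-\delta)\log(M/\delta)-\log2\ge C^{-1}\log(m/\delta).$$

Combining this with (9) proves the theorem. $\square$

### A.4 Proof of Theorem 4

In this proof, $\Gamma$ denotes a quantity of the form $C(V/\gamma)^C$. We may assume that $\beta\le1/\Gamma$ for a sufficiently large such quantity, since otherwise the claim is trivial.

**Step 1: Truncation and interpolation.** Put

$$u_j=\log\max\{F_j,\beta/k\},\quad \hat u_j=\log\max\{\hat F_j,\beta/k\},\quad f_j=\hat u_j-u_j,\quad u_j^t=u_j+tf_j,$$

for $t\in[0,1]$. Each $u_j^t$ is bounded, continuous and nondecreasing in the price, and $f_j=0$ at all sufficiently low prices. Thus $e^{u_j^t}$ is the distribution function of a bid with an atom at $-\infty$. Call the resulting model market $t$.

For any $A\subseteq[k]$, define

$$\mu_A=\prod_{i\in A}(1-e^{u_i^t})\prod_{i\notin A}e^{u_i^t},\qquad e_A=\sum_{i\notin A}f_i.$$

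The partial derivative of $\mu_A$ in $u_i^t$ is $\mu_A$ if $i\notin A$, and $-\mu_{A\setminus i}$ if $i\in A$. From now on, $A$ ranges over sets of size $r$ and $T$ over sets of size $r-1$. By (1), the law of the observation in market $t$, restricted to finite prices, is

$$dG_A^t=\mu_A\sum_{l\notin A}du_l^t.$$

**Step 2: Errors do not amplify.** Let $\psi(e)=\sqrt{e^2+\beta^2}-\beta$. This function is convex and satisfies $\psi(0)=0$, $\psi(e)\ge|e|-\beta$, $|\psi'|\le1$ and $\psi''\le1/\beta$. The chain rule for continuous functions of bounded variation gives

$$\partial_t\,dG_A^t=\mu_A\,de_A+\Big(\mu_Ae_A-\sum_{i\in A}\mu_{A\setminus i}f_i\Big)\sum_{l\notin A}du_l^t,$$

$$d\big(\mu_A\psi(e_A)\big)=\mu_A\psi'(e_A)\,de_A+\psi(e_A)\Big(\mu_A\sum_{l\notin A}du_l^t-\sum_{l\in A}\mu_{A\setminus l}\,du_l^t\Big).$$

Multiply the first identity by $\psi'(e_A)$, subtract the second, and sum over $A$. Using $e_{T\cup i}=e_T-f_i$, we obtain

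$$\sum_A\psi'(e_A)\,\partial_t\,dG_A^t-d\sum_A\mu_A\psi(e_A)=\sum_A\big(e_A\psi'(e_A)-\psi(e_A)\big)\,dG_A^t+\sum_T\sum_{l\notin T}\mu_TR_{T,l}\,du_l^t,\tag{10}$$

where

$$R_{T,l}=\psi(e_T-f_l)-\sum_{i\notin T\cup l}f_i\,\psi'(e_T-f_i).$$

The first sum on the right of (10) is nonnegative by convexity. Since $\psi'$ is increasing, $f_i\psi'(e_T-f_i)\le f_i\psi'(e_T)$ for either sign of $f_i$. Therefore

$$R_{T,l}\ge\psi(e_T-f_l)-(e_T-f_l)\psi'(e_T)\ge-\beta.$$

The measure $\sum_T\sum_{l\notin T}\mu_T\,du_l^t$ is the law of the $r$-th highest bid restricted to $\mathbb R$, so its mass is at most 1.

Define

$$\Delta(t)=\sum_A\mu_A(x)|e_A(x)|,\qquad \chi(y,A)=\psi'(e_A(y))\mathbf 1\{y\le x\}.$$

Integrate (10) over $(-\infty,x]$ and then over $t$. Since $\psi(e)\ge|e|-\beta$ and $\chi$ does not depend on $t$,

$$\int_0^1\Delta(t)\,dt\le\int\chi\,d(G^1-G^0)+2\beta.\tag{11}$$

**Step 3: Bounding the right side.** Truncation amounts to moving each bid to $-\infty$ on an event of probability $\beta/k$. Replacing $G^0$ by $P_F$ and $G^1$ by $P_{\hat F}$ therefore changes the integral in (11) by at most $4\beta$.

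The function $\sum_j(u_j+\hat u_j)$ increases by $2k\log(k/\beta)$ in total. We can thus split $(-\infty,x]$ into at most $B-1$ intervals, on each of which it increases by at most $\beta^2$. Freezing $f$ on each interval gives a function $\tilde\chi$ with values in $[-1,1]$ and $|\tilde\chi-\chi|\le\beta$. Every superlevel set of $\tilde\chi$ belongs to the class defining $d_B$. Hence $\int\tilde\chi\,d(P_{\hat F}-P_F)\le2\beta$. Altogether,

$$\int_0^1\Delta(t)\,dt\le10\beta.\tag{12}$$

**Step 4: From $\Delta$ to the individual bidders.** Everything is now evaluated at the fixed price $x$. For the rest of the proof, $F_i,s_i,c_i,N,H,\sigma^2$ refer to market $t$, so that $\partial_tF_i=F_if_i$. Let $J_+=\{i:f_i>0\}$ and $J_-=[k]\setminus J_+$. These sets do not depend on $t$. Define

$$\nu_i=s_iF_i,\quad \nu_\pm=\sum_{i\in J_\pm}\nu_i,\quad p_\pm=\sum_{i\in J_\pm}F_i|f_i|,\quad\Theta_\pm=\sum_{i\in J_\pm}\nu_i|f_i|,\quad\Theta=\Theta_++\Theta_-.$$

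Note that $2\Theta=\sum_i|\partial_ts_i^2|$. Let $t_1\le1$ be maximal such that, for all $t\le t_1$,

$$\mathbb P(N\le r-1)\ge\tfrac\gamma2,\qquad\mathbb P(N\ge r+1)\ge\tfrac\gamma2,\qquad\sigma^2\le V+1,\qquad\int_0^t\Theta\le\tfrac12.\tag{13}$$

At $t=0$, the two probabilities are at least $\gamma-\beta$ and $\sigma^2\le V+\beta$. For $t\le t_1$, Lemma 2 shows that $\mathbb P(N=r)$, each $c_i$ and each $\mathbb P(N_{-ij}=r-1)$ are at least $1/\Gamma_0$, for some $\Gamma_0\le\Gamma$. We derive two inequalities on $[0,t_1]$.

First,

$$\partial_tH=\sum_ic_iF_if_i=\sum_A\mu_Ae_A\tag{14}$$

has absolute value at most $\Delta$. It follows that

$$\Theta_\pm\le p_\pm\le\Gamma_0(p_\mp+\Delta).\tag{15}$$

Second, fix $i\in J_+$ and $j\in J_-$, and let $\mu'$ be the law of $A(x)\setminus\{i,j\}$. Call a set $T\subseteq[k]\setminus\{i,j\}$ of size $r-1$ *good* if $\sum_{l\in T}F_l\le W:=2\Gamma_0(V+1)$. Under $\mu'$, this sum has mean at most $\sigma^2$. By Markov's inequality, the good sets have total $\mu'$-mass at least $1/(2\Gamma_0)$. We also have

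$$|f_i|+|f_j|=|e_{T\cup i}-e_{T\cup j}|,\qquad \nu_i\nu_j\mu'_T=F_is_j\,\mu_{T\cup i}=F_js_i\,\mu_{T\cup j}.$$

Therefore

$$\frac{\nu_i\nu_j(|f_i|+|f_j|)}{2\Gamma_0}\le\sum_{T\text{ good}}\Big(F_is_j\,\mu_{T\cup i}|e_{T\cup i}|+F_js_i\,\mu_{T\cup j}|e_{T\cup j}|\Big).$$

Sum over $i\in J_+$ and $j\in J_-$. A term $\mu_A|e_A|$ occurs only if $\sum_{l\in A}F_l\le W+1$. Its total coefficient is at most $(\sum_{l\in A}F_l)(\sum_{l\notin A}s_l)$. The second factor equals $\mathbb EN-r+\sum_{l\in A}F_l$, and $|\mathbb EN-r|\le\Gamma$ by Chebyshev's inequality. Hence

$$\nu_-\Theta_++\nu_+\Theta_-\le\Gamma\Delta.\tag{16}$$

Let $\lambda=\sqrt\beta$. Using (16) when $\nu_\mp\ge\lambda$ and (15) otherwise gives

$$\Theta_\pm\le\Gamma\Delta/\lambda+\Gamma p_\mp\mathbf 1\{\nu_\mp<\lambda\}.\tag{17}$$

To integrate the last term, consider $a_\pm(t)=\sum_{i\in J_\pm}s_i$. This function is monotone in $t$, with speed $p_\pm$. Since $a_\pm=\nu_\pm+\sum_{i\in J_\pm}s_i^2$, (13) confines it to an interval of length $V+2$. When $\nu_\pm<\lambda$, it lies within $2\lambda$ of an integer, because $\min(s_i,F_i)\le2\nu_i$. A change of variables gives

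$$\int_0^{t_1}p_\pm\mathbf 1\{\nu_\pm<\lambda\}\,dt\le4\lambda(V+3).$$

Together with (12) and (17), this proves

$$\int_0^{t_1}\Theta\,dt\le\Gamma\sqrt\beta.\tag{18}$$

**Step 5: The path stays in the region (13).** For every integer $a$, we have $|\mathbb P(N_{-i}=a)-\mathbb P(N=a)|\le s_i$. Using this in (14) gives

$$|\partial_t\mathbb EN|=\Big|\sum_iF_if_i\Big|\le\Gamma_0(\Delta+\Theta).$$

Using it in $\partial_t\mathbb P(N\le r-1)=\sum_i\mathbb P(N_{-i}=r-1)F_if_i$ gives

$$|\partial_t\mathbb P(N\le r-1)|\le|\partial_t\mathbb EN|+\Theta.$$

Finally, $|\partial_t\mathbb P(N\ge r+1)|\le\Delta$ and $\sigma^2=\mathbb EN-\sum_is_i^2$. By (12) and (18), each quantity in (13) therefore changes by at most $\Gamma\sqrt\beta$ on $[0,t_1]$. As $\beta$ is small, all four inequalities are strict at $t_1$. Continuity forces $t_1=1$.

For $a,b\ge0$, we have $|a-b|^2\le|a^2-b^2|$. So (18) shows that each $s_j$ changes by at most $\Gamma\beta^{1/4}$ between $t=0$ and $t=1$. Undoing the truncation adds at most $\beta$. $\square$

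### A.5 Proof of Theorem 5

Fix $j$ and one batch, and write $E_\gamma=[x_-,x_+]$. We show that the estimate from this batch is accurate with probability at least $0.97$. Hoeffding's inequality then gives the claim for the median.

**The market of groups.** Condition on $S_0$ and the assignment. Let the bid of an inside group be the minimum of its members' bids, and the bid of an outside group the maximum. These bids are independent and continuous. They define a market $F'$ with $r'$ units and at most $2K$ bidders. Let $N'$ be its count process.

Call bidder $i$ *displaced at $x$* if $i\in A(x)\triangle S_0$. This has probability $d_i(x)=|s_i(x)-\mathbf 1\{i\in S_0\}|$. By monotonicity, $d_i(x)\le\bar d_i:=d_i(x_-)+d_i(x_+)$ on $E_\gamma$. An inside group bids at most $x$, or an outside group bids above $x$, exactly when one of its members is displaced. Say that a set of bidders *collides* if two of them share a group. We use three facts.

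1. On $E_\gamma$, we have $\operatorname{Var}N'(x)\le\sum_i\bar d_i$. Also, the distribution function of the group of $j$ differs there from $F_j$ by at most the sum of $\bar d_i$ over its other members.
2. If $A(x)\triangle S_0$ does not collide, then $N'(x)-r'=N(x)-r$.
3. Let $l$ be the price setter. If $(S\triangle S_0)\cup\{l\}$ does not collide, then Step 2 returns the true outcome of market $F'$. Indeed, exactly $r'-|S_0\setminus S|+|S\setminus S_0|=r'$ groups bid above $Y$, and the group of $l$ bids exactly $Y$.

**Choice of parameters.** Let

$$R=1+\mathbb E\big[|S\triangle S_0|\,\big|\,S_0\big]+\sum_i\bar d_i.$$

We have $\mathbb E|S\triangle S_0|=2v$ and $\mathbb E|A(x)\triangle S_0|\le2v+\mathbb E|N(x)-r|$. Lemma 3 therefore gives $\mathbb ER\le Cv_1/\gamma$. Let $V$ be 100 times this bound, so that $R\le V$ with probability at least $0.99$. Condition on such an $S_0$.

Choose $\beta=(\gamma\varepsilon/V)^C\le\gamma\varepsilon$ so that the bound of Theorem 4, with parameters $V$ and $\gamma/2$, is at most $\varepsilon/2$. This choice does not depend on $K$. Next, set

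$$K=\lceil(4000V/\beta)^2\rceil,\qquad B=\lceil4K\beta^{-2}\log(2K/\beta)\rceil+2.$$

**Grouping error.** Consider four functions of the random assignment:

- the conditional collision probability in fact 3;
- the conditional collision probabilities in fact 2, at $x_-$ and at $x_+$;
- the sum of $\bar d_i$ over the other members of the group of $j$.

A fixed set of size $a$ collides with probability at most $\min\{1,a^2/K\}\le a/\sqrt K$. Each of the first three quantities thus has expectation at most $V/\sqrt K$. The last has expectation at most $V/K$. By Markov's inequality, all four are at most $\beta/10$ with probability at least $0.99$.

On this event, the law $Q$ of the observations produced in Step 2 is within $\beta/10$ of $P_{F'}$ in total variation. By fact 2 and monotonicity, $E_\gamma$ is contained in the $(\gamma/2)$-effective support of $F'$.

**Statistical error.** Halfspaces in at most $2K$ dimensions have VC dimension at most $2K+1$. The class defining $d_B$ therefore cuts out at most $(n_0+1)^{B(2K+2)}$ subsets of $n_0$ points. The Vapnik–Chervonenkis inequality [14] bounds the expected distance between $Q$ and its empirical law by

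$$C\sqrt{BK\log(n_0+1)/n_0}.$$

Take $n_0=\lceil(K/\beta)^C\rceil$. Then this distance is at most $\beta/10$ with probability at least $0.99$.

On this event, the market $\hat F'$ chosen in Step 3 satisfies $d_B(P_{\hat F'},P_{F'})\le\beta/2$ by the triangle inequality. By Theorem 4 and fact 1, the error for bidder $j$ on $E_\gamma$ is at most $\varepsilon/2+\beta/10\le\varepsilon$. Finally, $n_0\le(v_1/(\gamma\varepsilon))^C$. $\square$

### A.6 Proof of Corollaries

**Proof of Corollary 1.** Use $v\le m$ in (3). For $C_0$ large enough, the second term in (3) is at most $\sqrt m$, and the hypothesis of Theorem 3 holds. The two bounds then match, and $\iota(\gamma)\asymp\gamma\sqrt{\log(1/\gamma)}$. $\square$

**Proof of Corollary 2.** Substitute $v\le m<(\gamma\varepsilon)^{-C_0}$ into (3). $\square$

### A.7 Auxiliary Lemmas

**Lemma 1 (see [16]).** *Let $Z$ be a sum of independent Bernoulli variables. Its probability mass function is unimodal. If $Z$ has standard deviation $\tau>0$, then for every integer $a$, with $\zeta=(a-\mathbb EZ)/\tau$,*

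$$|\mathbb P(Z\le a)-\Phi(\zeta)|\le C/\tau,\qquad|\tau\,\mathbb P(Z=a)-\varphi(\zeta)|\le C/\tau.$$

**Lemma 2.** *Let $Z$ be such a sum with $\operatorname{Var}Z\le V$, where $V\ge1$. If an integer $a$ satisfies $\mathbb P(Z\le a)\ge g$ and $\mathbb P(Z\ge a)\ge g$, then $\mathbb P(Z=a)\ge g^{3/2}/(C\sqrt V)$.*

*Proof.* By Chebyshev's inequality, all but $g/2$ of the mass lies on at most $C\sqrt{V/g}$ integers. So some integer at most $a$, and some integer at least $a$, each have mass at least $g^{3/2}/(C\sqrt V)$. Unimodality gives the same bound at $a$. $\square$

**Lemma 3.** *Suppose that $H(x)\in[g,1-g]$ with $g>0$, and write $\sigma=\sigma(x)$. Then*

$$\mathbb E|N(x)-r|\le2\sigma/\sqrt g,\qquad|\sigma-\sqrt v|\le2/\sqrt g.$$

*If also $\sqrt v\ge C/g$, then $|\sqrt v\,c_j(x)-\iota(H(x))|\le C/\sqrt{gv}$ for every $j$.*

*Proof.* Let $\zeta=(r-\mathbb EN(x))/\sigma$. Chebyshev's inequality gives $|\zeta|\le1/\sqrt g$, which implies the first bound. One of the sets $S$ and $A(x)$ always contains the other, so $|S\triangle A(x)|=|N(x)-r|$. Hence

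$$|v-\sigma^2|\le\sum_j|q_j-s_j(x)|\le\mathbb E|N(x)-r|\le2\sigma/\sqrt g.$$

Dividing by $\sqrt v+\sigma$ gives the second bound.

For the last claim, note that $\sigma\ge\sqrt v/2$. Lemma 1 and the Lipschitz bound for $\iota$ give $|\varphi(\zeta)-\iota(H(x))|\le C/\sqrt{gv}$. Removing bidder $j$ changes the mean by at most 1 and the variance by at most $1/4$. So it changes $\zeta$ by at most $C/\sqrt{gv}$, and the new standard deviation is $\sqrt v\,(1+O(1/\sqrt{gv}))$. Now apply the local bound of Lemma 1 to $N_{-j}(x)$. $\square$

**Lemma 4.** *The estimate $\hat v$ in Algorithm 1 satisfies $|\sqrt{\hat v}-\sqrt v|\le31$ with probability at least $1-e^{-\lfloor n/2\rfloor/8}$.*

*Proof.* Choose $x$ with $H(x)=1/2$, and consider two independent auctions, the second marked by primes. The variable $|A(x)\setminus A'(x)|$ is a sum of independent Bernoulli variables with mean $\sigma^2=\sigma^2(x)$, so its variance is at most $\sigma^2$. It differs from $|S\setminus S'|$ by at most $|N(x)-r|+|N'(x)-r|$. By Lemma 3,

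$$\mathbb E\big||S\setminus S'|-\sigma^2\big|\le7\sigma.$$

Each term in the median is therefore within $28\sigma$ of $\sigma^2$ with probability at least $3/4$. By Hoeffding's inequality, so is $\hat v$, with the stated probability. Then $|\sqrt{\hat v}-\sigma|\le28$, while $|\sigma-\sqrt v|\le3$ by Lemma 3. $\square$

**Lemma 5.** *Let $w$ be a fixed function of an observation with values in $[0,b]$, and let $L=\log(n/\delta)$. With probability at least $1-\delta$, every interval $I$ satisfies*

$$|P_n(w;I)-P(w;I)|\le C\sqrt{P(w^2;I)L/n}+CbL/n.$$

*Proof.* Apply Bernstein's inequality and a union bound to the $O(n^2)$ intervals whose endpoints are fixed $(i/n)$-quantiles of $H$, including $\pm\infty$. Any interval is sandwiched between two of these, the inner one possibly empty, whose $H$-masses differ by at most $2/n$. Passing to either changes $P(w;I)$ by at most $2b/n$ and $P(w^2;I)$ by at most $2b^2/n$. Since $w\ge0$, the bound follows. $\square$
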